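# A Simpler Proof of False Discovery Rate Control for the Dueling Double Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the dueling double bootstrap (DDBoot) of Komiyama, Abe, Nakagawa, and McAlinn, which calibrates a step-up test for correlated hypotheses by running several noisy binary searches. Their main theorem bounds the false discovery rate at the calibrated level. Its proof makes every estimate in every search accurate and then compares auxiliary thresholds. We show that neither step is needed. If the calibration fails, one particular search must have accepted one of a few levels that are fixed in advance, and a single application of Markov's inequality shows that this is unlikely. The proof is self-contained and recovers the theorem in full, with a smaller failure probability. We also reduce the accompanying lemma on null hypotheses to a symmetry argument, which gives its optimal constant.

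## 1 Introduction

Dependence among test statistics is a basic difficulty in multiple testing. The step-up method of Benjamini and Hochberg (1995) controls the false discovery rate (FDR) for independent tests, but it can exceed its nominal level even for correlated two-sided Gaussian tests (Dobriban, 2026). When the joint null distribution can be sampled, a natural remedy is to choose the level of the method by simulation.

Komiyama et al. (2021) developed such a method, DDBoot, for selecting factors in asset pricing. It draws $V$ plausible values of the unknown parameter. For each value, it looks for a suitable level by $S$ steps of binary search, with $W$ simulations per step, and it then keeps the smallest of the $V$ levels. Their main theorem (Theorem 5 therein) bounds the resulting FDR, provided that the FDR is monotone in the level and one of the sampled parameters is sufficiently hard.

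The original proof explains why all the searches are accurate. The theorem requires much less, namely that one search does not climb too high. Working with this event directly leads to the following contributions:

- We prove the main theorem by looking at the step where that search first climbs too high (Section 3). The only tools are Markov's inequality and the concavity of the logarithm.
- The same proof lowers the failure probability from $2\delta$ to $\delta/V$. It needs the hardness condition at only one level, and it allows the simulations to be reused between steps (Sections 3 and 4).
- We give a short proof of the "dueling" lemma (Lemma 3 therein), and improve its error probability from $2/(V+1)$ to the optimal $1/(V+1)$ (Section 3).

### 1.1 Related work on calibration and noisy search

The only earlier proof of the theorem that we know is the original one. It follows the usual analysis of binary search with repeated sampling, in which every comparison is made reliable. See Karp and Kleinberg (2007) and Gretta and Price (2023, Section 1 therein) for noisy binary search.

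Two earlier ideas are close to our argument. Bates et al. (2021, Theorem 1 therein) showed that pointwise confidence bounds suffice to calibrate a monotone risk. However, their rule selects a level only if all more conservative levels pass the test as well. Binary search does not ensure this, because the empirical FDR need not be monotone. In adaptive data analysis, Nakkiran and Błasiok (2018, Remark 1 and Theorem 1 therein), following Dwork et al. (2015), use the fact that yes/no queries follow a fixed sequence until the first exceptional answer. Our fixed levels are an instance of this idea.

The tail estimate that we derive inside the proof is due to Hoeffding (1963, Theorem 1 therein). We obtain it from a product of linear bets, as in Waudby-Smith and Ramdas (2024). The symmetry argument for the dueling lemma is an elementary case of the tournament argument of Barber et al. (2021).

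## 2 Multiple testing with DDBoot

This section recalls the setting and the method of Komiyama et al. (2021). We write $[n]=\{1,\dots,n\}$.

### 2.1 Data generating process

Let $\alpha\in\mathbb R^N$ be the unknown parameter, and let $\mathcal U$ be a distribution on $\mathbb R^N$ with arbitrary dependence among its coordinates.

- **Assumption 2.1 (observation and outer samples):** We observe $\hat\alpha=\alpha+u$. The vectors $u,u^{(1)},\dots,u^{(V)}$ are i.i.d. from $\mathcal U$.
- **Assumption 2.2 (inner samples):** For each $v\in[V]$ and $s\in[S]$, the batch $(u^{(v,s,w)})_{w\in[W]}$ is i.i.d. from $\mathcal U$ and independent of $(u,u^{(1)},\dots,u^{(V)})$.

Both assumptions hold in the original model. That model also has Student-$t$ marginals and independent batches, which our theorem does not need.

### 2.2 Null hypotheses and the step-up method

For a parameter $\beta\in\mathbb R^N$, the set of null hypotheses $\mathcal H_0(\beta)$ is $\{i:\beta_i\le0\}$ in one-sided testing and $\{i:\beta_i=0\}$ in two-sided testing. Put $N_0=|\mathcal H_0(\alpha)|$.

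Each coordinate of an observation is converted to a one-sided or two-sided $p$-value. Let $\hat F$ be the empirical distribution function of these $p$-values. The step-up method at level $c\in(0,1]$ rejects the hypotheses whose $p$-values are at most $\sup\{p:\hat F(p)\ge p/c\}$. At level $0$ it rejects nothing.

If $R$ is the set rejected at level $c$ on observing $\beta+z$, define

$$
\mathrm{FDP}(\beta,c,z)=\frac{|R\cap\mathcal H_0(\beta)|}{\max(|R|,1)}\in[0,1],
\qquad
\mathrm{FDR}(\beta,c)=\mathbb E_{z\sim\mathcal U}\big[\mathrm{FDP}(\beta,c,z)\big].
\tag{1}
$$

### 2.3 The algorithm

Given a sampled parameter $\hat\alpha^{(v)}$, batch $(v,s)$ defines an estimate at every level $c$, whether or not the algorithm evaluates it there:

$$
\widehat{\mathrm{FDR}}_{v,s}(c)=\frac1W\sum_{w=1}^W\mathrm{FDP}\big(\hat\alpha^{(v)},c,u^{(v,s,w)}\big).
\tag{2}
$$

**Algorithm 1 (DDBoot with target $q\in(0,1)$).** For each $v\in[V]$:

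1. Set $\hat\alpha^{(v)}=\hat\alpha-u^{(v)}$. In two-sided testing, reset $\hat\alpha^{(v)}_i$ to $0$ whenever $|\hat\alpha_i|\le|u_i^{(v)}|$.
2. Start from $c=0$. For $s=1,\dots,S$, move from $c$ to $c+2^{-s}$ if $\widehat{\mathrm{FDR}}_{v,s}(c+2^{-s})\le q/2$, and stay at $c$ otherwise. Call the final value $c^{(v)}$.

Return the level $\hat c=\min_{v\in[V]}c^{(v)}$.

Step 2 is bisection of the unit interval, returning the largest accepted candidate, or $0$ if there is none. The original paper does not spell out its binary search, so Remark 3 in the appendix covers other implementations.

## 3 Our analysis of DDBoot

We state one result for each step of Algorithm 1. Complete proofs are in Appendix B.

**1) Sampling the parameters.** Step 1 is designed so that some sampled parameter has many null hypotheses.

**Lemma 1** (Number of null hypotheses). *Let Assumption 2.1 hold. In one-sided and in two-sided testing,*

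$$
\mathbb P\Big[\max_{v\in[V]}|\mathcal H_0(\hat\alpha^{(v)})|\ge N_0/2\Big]\ge1-\frac1{V+1}.
\tag{3}
$$

*Equality holds when $N=1$, $\alpha=0$, and $\mathcal U$ has no atoms.*

Lemma 1 motivates the halved target $q/2$. It is not used in the proof of the main theorem.

**2) Searching for the level.** For $r\in(0,1)$, let

$$
c_r^*=\sup\{c\in[0,1]:\mathrm{FDR}(\alpha,c)\le r\}.
$$

Call a level $c\in[0,1]$ *unsafe* if $\mathrm{FDR}(\alpha,c)>r$, and *safe* otherwise. A search starts at a safe level, and its move at step $s$ joins two consecutive multiples of $2^{-s}$. If it becomes unsafe at that step, it must therefore land on the smallest unsafe multiple of $2^{-s}$. This point does not depend on the simulations, so at most $S$ fixed levels matter.

Write $D(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

**Theorem 2** (Main theorem). *Let Assumptions 2.1 and 2.2 hold, and let $\mathrm{FDR}(\beta,c)$ be non-decreasing in $c$ for every $\beta$. Condition on $\hat\alpha,\hat\alpha^{(1)},\dots,\hat\alpha^{(V)}$. If $r\in(q,1)$ and some $v\in[V]$ satisfies*

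$$
\mathrm{FDR}(\hat\alpha^{(v)},c_r^*)\ge r/2,
\tag{4}
$$

*then*

$$
\mathbb P\big[\mathrm{FDR}(\alpha,\hat c)>r\big]\le S\,e^{-W D(q/2,\,r/2)}\le S\,e^{-W(r-q)^2/2}.
\tag{5}
$$

*In particular, suppose that some $v$ satisfies Eq. (4) for all $r\in(0,1)$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta/V$,*

$$
\mathrm{FDR}(\alpha,\hat c)\le q+2\sqrt{\frac{\log(VS/\delta)}{2W}}.
\tag{6}
$$

Theorem 5 of Komiyama et al. (2021) is the last assertion with $1-2\delta$ in place of $1-\delta/V$. Eq. (5) shows in addition that drawing more parameters costs nothing in the guarantee, since it does not involve $V$.

## 4 Comparison and application

**Proofs:** The original proof has three stages. It first applies the two-sided Hoeffding inequality to all $VS$ estimates. It then introduces the population threshold of each sampled parameter and bounds $\hat c$ by their minimum. Finally, it compares this minimum with $c_r^*$ and evaluates the FDR at $c_r^*$.

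The last stage leaves two points implicit. The comparison must exclude a flat stretch of $\mathrm{FDR}(\hat\alpha^{(v)},\cdot)$ at height $r/2$ to the right of $c_r^*$. The evaluation needs continuity of $\mathrm{FDR}(\alpha,\cdot)$. Both points can be settled by further arguments, but neither arises in our proof.

| | Original proof | Present proof |
|---|---|---|
| Searches examined | all $V$ | one |
| Estimates controlled | $VS$, on both sides, at random levels | $S$, on one side, at fixed levels |
| Population thresholds of sampled parameters | $V$ | none |
| Continuity and flat stretches | must be addressed | play no role |
| Concentration | cited | derived within the proof |
| Failure probability of Eq. (6) | $2\delta$ | $\delta/V$ |

**Bounds:** The experiments of Komiyama et al. (2021) use $q=0.05$, $V=20$, and $W=500$. Take $S=10$ and confidence $95\%$ for illustration. The original theorem, with $\delta=0.025$, bounds the FDR by about $0.24$. Under the same hypotheses, Eq. (5) bounds it by $0.11$, because $D(0.025,0.055)>0.0107$ and $10e^{-5.35}<0.05$.

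## 5 Conclusion

The guarantee for DDBoot follows from the fact that, at each step, a binary search can enter the unsafe region at only one point. This observation removes the simultaneous accuracy bound and the comparison of thresholds from the proof, and it yields a stronger conclusion. Since the argument uses only boundedness of the loss and monotonicity of its mean, it also applies to other risks calibrated in this way.

**Limitations:** We keep the monotonicity and hardness hypotheses of the original theorem, as well as its notion of FDR control. Appendix A discusses these.

## Appendix A: Limitations

- **Notion of control:** The quantity $\mathrm{FDR}(\alpha,\hat c)$ is the function in Eq. (1) evaluated at the selected level. It is the quantity bounded in the last display of the original proof. Neither proof bounds $\mathbb E[\mathrm{FDP}(\alpha,\hat c,u)]$, in which the same noise $u$ enters both the calibration and the test.
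- **Monotonicity and hardness:** These are hypotheses, here as in the original theorem. We do not claim that Lemma 1 implies Eq. (4).
- **Output of the search:** Each search must return an accepted candidate or $0$. The original proof also relies on this when it bounds $\hat c$ by the population thresholds.

## Appendix B: Proofs

**Proof of Lemma 1.** Let $g(t)=t$ in one-sided testing and $g(t)=|t|$ in two-sided testing. Say that a vector $x$ *beats* a vector $y$ if $g(x_i)>g(y_i)$ for more than $N_0/2$ indices $i\in\mathcal H_0(\alpha)$. Two vectors cannot beat each other, so at most one of $u,u^{(1)},\dots,u^{(V)}$ beats all the others. By symmetry, $u$ does so with probability at most $1/(V+1)$.

If $u$ does not beat $u^{(v)}$, then $g(u_i)\le g(u_i^{(v)})$ for at least $N_0/2$ indices $i\in\mathcal H_0(\alpha)$. Each of these lies in $\mathcal H_0(\hat\alpha^{(v)})$. Indeed, in the one-sided case $\hat\alpha_i^{(v)}=\alpha_i+u_i-u_i^{(v)}\le0$. In the two-sided case $|\hat\alpha_i|=|u_i|\le|u_i^{(v)}|$, so $\hat\alpha_i^{(v)}=0$. This proves Eq. (3).

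When $N=1$ and $\alpha=0$, the event in Eq. (3) fails exactly when $g(u)>g(u^{(v)})$ for all $v$. If $\mathcal U$ has no atoms, this has probability $1/(V+1)$. ∎

**Proof of Theorem 2.** Put $a=q/2$ and $b=r/2$, and fix $v$ satisfying Eq. (4). The level $0$ is safe, and by monotonicity every unsafe level exceeds every safe one. We may assume that $1$ is unsafe, since otherwise all levels are safe.

Let $d_s$ be the smallest unsafe multiple of $2^{-s}$. It is not random, and $d_s\ge c_r^*$. Hence, for each $s$, the variables

$$
X_{s,w}=\mathrm{FDP}\big(\hat\alpha^{(v)},d_s,u^{(v,s,w)}\big)\in[0,1],\qquad w\in[W],
$$

are independent, and their mean is at least $b$ by Eq. (4) and monotonicity. Set

$$
L_s=\prod_{w=1}^W\Big(X_{s,w}\,\frac ab+(1-X_{s,w})\,\frac{1-a}{1-b}\Big).
$$

Each factor is a positive, decreasing, affine function of $X_{s,w}$ that equals $1$ at $b$. Therefore $\mathbb E[L_s]\le1$.

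Suppose that $\hat c$ is unsafe. Then so is $c^{(v)}\ge\hat c$, and at some step $s$ search $v$ moves from a safe level $c$ to the unsafe level $c+2^{-s}$. Both are multiples of $2^{-s}$, so $c+2^{-s}=d_s$. Since the move was accepted, $x=\frac1W\sum_wX_{s,w}$ is at most $a$. Consequently,

$$
\frac1W\log L_s\;\ge\;x\log\frac ab+(1-x)\log\frac{1-a}{1-b}\;\ge\;D(a,b),
$$

by concavity of the logarithm and because the middle expression decreases in $x$. Markov's inequality now gives

$$
\mathbb P[\hat c\text{ is unsafe}]\le\mathbb P\Big[\sum_{s=1}^SL_s\ge e^{WD(a,b)}\Big]\le S\,e^{-WD(a,b)}.
$$

Eq. (5) follows, since $t(1-t)\le1/4$ implies

$$
D(a,b)=\int_a^b\frac{t-a}{t(1-t)}\,dt\ge2(b-a)^2=\frac{(r-q)^2}{2}.
$$

Finally, let $r$ be the right-hand side of Eq. (6), so that $r>q$. If $r\ge1$, then Eq. (6) always holds. Otherwise Eq. (5) applies, and its right-hand side equals $\delta/V$. ∎

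**Remark 3** (Other search rules). Suppose that each query uses a fresh batch, as in Algorithm 3 of Komiyama et al. (2021). Then Theorem 2 holds for any search that queries at most $S$ levels and returns $0$ or an accepted level. To see this, define $L_s$ at the $s$-th queried level if that level is unsafe, and put $L_s=0$ otherwise. Every unsafe level is at least $c_r^*$, so conditioning on the queried level gives $\mathbb E[L_s]\le1$. An unsafe output is an accepted unsafe query, which forces $L_s\ge e^{WD(a,b)}$ for some $s$. Markov's inequality concludes the proof as before.
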